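# Optimal defined contribution pension management with arbitrary salary risk: cohort behaviour under power utility in a complete asset market

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines, up to closure, everything that uninsurable salary risk can do to the average behaviour of pension members with a common power utility. The horizon is finite and the traded assets form a complete jump diffusion market. The salary is any nonnegative process with a given positive mean conditional on the market, so it may have stochastic volatility, jumps and common shocks. One pathwise condition on the average plan is necessary whenever an optimal plan exists. The same condition is sufficient whenever it holds with a margin before retirement, and then the salary and the optimal strategy are given explicitly. With continuous prices and no withdrawals, the condition says that the average fund, measured in units of Merton's fund, peaks at retirement. With consumption, it gives a version of the Constantinides–Duffie theorem for nonnegative incomes, in which a second restriction appears.

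**Keywords**

DC pension plan, Uninsurable salary, Stochastic volatility, Common shock dependence, Power utility, Aggregation

## 1 Introduction

A member of a defined contribution (DC) plan owns two things: an account and a stream of future contributions. If the salary can be replicated, a member with power utility adds its price to the account and invests the total by Merton's rule [2, 13]. Actual salaries cannot be replicated. The optimal strategy is then generally computed numerically, even for a lognormal salary; see Duffie et al. [7], Cairns et al. [3] and Chen et al. [4].

Zhang and Tian [15] give the salary a Heston variance, jumps, and shocks shared with that variance. They obtain a closed form by minimizing a quadratic loss. Their investment rule, however, involves neither the variance nor its parameters. They close by proposing models in which the stock shares shocks with the volatility or with the salary. This leads to the question studied here: for a member who does take precautions, what can such features of the salary do to optimal behaviour, and what can they never do?

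Dependence of this kind is known to matter. Mankiw [12] and Lynch and Tan [11] show that income risk concentrated in bad markets lowers the demand for stock. Grossman and Shiller [8] and Krueger and Lustig [10] give conditions under which individual risk leaves risk premia unchanged.

The closest earlier result is due to Constantinides and Duffie [5]; see also Krebs [9]. In discrete time, they construct individual incomes that rationalize given prices and aggregate consumption, provided that an aggregate Euler inequality holds. Their income is a conditionally lognormal multiple of aggregate consumption minus the aggregate dividend. It is therefore negative with positive probability when dividends are positive and the individual shocks are nondegenerate. Salaries and pension contributions cannot be negative.

We solve the corresponding problem for nonnegative salaries, over a finite horizon and in a complete asset market. Nonnegativity adds one restriction, which ties the average balance to average consumption. With riskless saving, a related lower bound on individual consumption is known [14]. We prove the restriction with portfolio choice and arbitrary dependence between salary and market. We then prove that, up to closure, there is no further restriction.

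The converse uses a square-root diffusion whose variance makes the precautionary saving of each member proportional to that member's salary. The idea of designing income to fit the Euler equation comes from [5]. A related use of state-dependent income volatility to obtain aggregation appears in Di Tella et al. [6]. In our construction the candidate marginal utility is in general known only to be a local martingale, so optimality needs a separate argument.

Section 2 sets out the market and the pension model. Section 3 states the main theorem and three consequences. Section 4 concludes, and the Appendix contains the proofs.

## 2 Model assumptions and notations

Fix a retirement date $T$. Let $W$ be a $d$-dimensional Brownian motion, and let $N^1,\dots,N^k$ ($k\ge0$) be Poisson processes with intensities $\lambda_j>0$, all independent. Their augmented filtration $\mathbb F=(\mathcal F_t)$ is the market information. A member observes a larger filtration $\mathbb G=(\mathcal G_t)$ satisfying the usual conditions. The increments of $(W,N)$ after $t$ are assumed independent of $\mathcal G_t$. Hence $\mathbb E[Y\mid\mathcal F_T]=\mathbb E[Y\mid\mathcal F_t]$ for $\mathcal G_t$-measurable $Y$.

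A *market integral* is a process

$$G=\int\phi^0\cdot dW+\sum_j\int\phi^j\,(dN^j-\lambda_j\,dt)$$

with $\mathbb G$-predictable integrands such that $\int_0^T(|\phi^0|^2+\sum_j|\phi^j|)\,dt<\infty$. Every market integral is a local martingale. Every $\mathbb F$-martingale starting at zero is a market integral.

### 2.1 The financial market

All quantities are in real terms. There are a cash account and $d+k$ risky assets with $\mathbb F$-predictable coefficients. The matrix of their exposures to $(W,N)$ is invertible, so market risk can be hedged completely. The state price density satisfies $Z_0=1$ and

$$\frac{dZ_t}{Z_{t-}}=-r_t\,dt-\theta_t\cdot dW_t+\sum_j(\Lambda^j_t-1)(dN^j_t-\lambda_j\,dt).$$

Here $\Lambda^j>0$, and $r,\theta,\Lambda^j,1/\Lambda^j$ are bounded.

### 2.2 The pension model

We absorb the contribution rate into the salary. Fix an $\mathbb F$-progressive process $\bar L>0$ with $\mathbb E\int_0^TZ_t\bar L_t\,dt<\infty$. Its market value is

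$$h_t=Z_t^{-1}\,\mathbb E\Big[\int_t^TZ_s\bar L_s\,ds\,\Big|\,\mathcal F_t\Big].$$

**Definition 2.1.** A *salary model* is a filtration $\mathbb G$ as above, on any extension of the probability space, together with a $\mathbb G$-progressive process $L\ge0$ such that $\mathbb E[L_t\mid\mathcal F_T]=\bar L_t$ for almost every $t$.

This allows the Heston salary of [15], with its jumps and common shocks, whenever its mean has finite market value. It also allows shocks shared with the stock. If $\bar L$ is deterministic, the salary is uncorrelated with the market, although its risk may depend on the market in any way.

Let $w=0$ for a pure accumulation account, and let $w=1$ if the member also consumes at a rate $C$. Given $X_0>0$, the balance satisfies

$$Z_tX_t=X_0+\int_0^tZ_s(L_s-wC_s)\,ds+G_t.\tag{1}$$

By completeness, choosing a portfolio is the same as choosing the market integral $G$. We write $C_T=X_T$, and let $\nu$ be the measure $w\,dt$ plus a unit mass at $T$.

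A *plan* is a pair $(C,X)$ satisfying (1), with $C\ge0$ progressive and $ZX$ bounded below by a martingale. Thus borrowing is allowed, but debts must be repaid. For every plan, $G$ is a supermartingale. The member maximizes

$$\mathbb E\int_{[0,T]}e^{-\delta t}U(C_t)\,\nu(dt),\tag{2}$$

where $\delta\in\mathbb R$, $\gamma>0$ and $U(z)=z^{1-\gamma}/(1-\gamma)$, with $U=\log$ if $\gamma=1$. A plan is *optimal* if (2) is finite and maximal.

**Definition 2.2.** The *cohort average* of a plan is given by $\bar C_t=\mathbb E[C_t\mid\mathcal F_T]$ and $\bar X_t=\mathbb E[X_t\mid\mathcal F_T]$. An *aggregate plan* is an $\mathbb F$-adapted plan for the salary $\bar L$ whose gains process $\bar G$ is a martingale.

The cohort average describes a large group of members whose salaries are independent given the market. It is what the trustee of the whole fund observes.

## 3 The optimal portfolio

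Merton's plan, for unit wealth and no salary, has consumption and balance

$$\hat C_t=(ye^{\delta t}Z_t)^{-1/\gamma},\qquad M_t=Z_t^{-1}\,\mathbb E\Big[\int_{[t,T]}Z_s\hat C_s\,\nu(ds)\,\Big|\,\mathcal F_t\Big],$$

where $y>0$ is fixed by $M_0=1$. For an aggregate plan put $x=\bar X/M$.

**Definition 3.1.** An aggregate plan satisfies *condition* (C) if there is a nondecreasing, right-continuous, $\mathbb F$-adapted process $c$ such that

$$\bar C=c\,\hat C\quad\nu\otimes\mathbb P\text{-a.e.},\qquad x_t\le c_{t-}\quad\text{for all }t\in(0,T].\tag{C}$$

Under (C) we have $c_0\ge X_0$ and $c_{T-}=c_T=x_T$. Since $\bar G$ is a martingale and $c$ is nondecreasing, we also have

$$c_tM_t\le\bar X_t+h_t.\tag{3}$$

One example is the *full insurance plan*, with $c\equiv X_0+h_0$ and $\bar X=cM-h$.

**Theorem 3.1 (Main result).**

**(a)** *If a salary model has an optimal plan, then the cohort average of that plan is an aggregate plan satisfying* (C).

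**(b)** *Let an aggregate plan satisfy* (C) *with the margin*

$$\inf_{0<s\le t}(c_{s-}-x_s)>0\quad\text{a.s. for every }t<T.\tag{4}$$

*Then it is exactly the cohort average of an optimal plan in the following salary model. Let $B$ be a Brownian motion independent of the market. Put $t(u)=\inf\{t:c_t\ge u\}$ and $\chi=2/(1+\gamma)$. Starting from $g(c_0)=c_0$ and $\ell(c_0)=1$, solve*

$$dg=\ell\,du+\sqrt{\chi\ell g}\;dB_u,\qquad d\ell=\frac{\sqrt{\chi\ell g}}{u-x_{t(u)}}\;dB_u,\tag{5}$$

*with both processes frozen if $\ell$ reaches zero. Write $\ell_t=\ell(c_t)$ and $g_t=g(c_t)$. For $t<T$, the salary and the optimal plan are*

$$L_t=\ell_t\bar L_t,\qquad C_t=g_t\hat C_t,\qquad X_t=\ell_t\bar X_t+(g_t-\ell_tc_t)M_t,\tag{6}$$

*and $X_T=g_TM_T$. The member holds $\ell_-$ times the cohort's portfolio and $(g-\ell c)_-$ times Merton's portfolio.*

**(c)** *Give aggregate plans the distance $\mathbb E\int Z|\bar C-\bar C'|\,d\nu$. The closure of the set of cohort averages of optimal plans, taken over all salary models, is exactly the set of aggregate plans satisfying* (C).

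*Proof.* See Appendix. □

**Remark 3.1.** The salary in (b) is a fixed function of the market path and of $B$. It depends on $\gamma$ and on the aggregate plan, but it does not respond to the member's decisions. If $c$ is continuous, so is $\ell$. If $c$ jumps with the market, then salaries spread out at that moment, which is a common shock between salary and stock.

**Remark 3.2.** The proof of (a) uses only changes of plan that never increase debt. So (a) also holds under any borrowing limit, including $X\ge0$. The plan in (b) uses only two portfolios, so it remains optimal in any smaller market in which those two are available.

For the accumulation phase the condition takes a simple form.

**Corollary 3.1.** *Let $w=0$ and $k=0$.*

(i) *An aggregate plan satisfies* (C) *if and only if*

$$\frac{\bar X_T}{M_T}=\max_{0\le t\le T}\frac{\bar X_t}{M_t}\quad\text{a.s.}$$

(ii) *Every aggregate plan coincides with one satisfying* (C) *up to the strictly positive time*

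$$\tau=\inf\Big\{t:\ \frac{\bar X_t+h_t}{M_t}\le\max_{s\le t}\frac{\bar X_s}{M_s}\Big\}.$$

*Under* (C), *the inequality inside the braces is never strict.*

(iii) *Suppose that there is one Black–Scholes stock with constant coefficients and nonzero risk premium, and that $\bar L$ is deterministic. A bounded stock weight depending only on age satisfies* (C) *if and only if it equals Merton's constant weight almost everywhere.*

Thus, even when the salary is uncorrelated with the stock, any average stock demand can be approximated until $\tau$. This includes holding no stock, and selling it short. What salary risk cannot explain is a retirement fund smaller than some earlier balance would have produced in Merton's portfolio with no further contributions.

A familiar approximation values the salary at a raised discount rate and then applies Merton's rule; compare the artificial markets of Bick et al. [1]. For every bounded nonnegative spread, this rule is exactly optimal in some stochastic volatility model.

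**Corollary 3.2.** *Let $\kappa\ge0$ be bounded and $\mathbb F$-progressive, and put*

$$p_t=Z_t^{-1}\,\mathbb E\Big[\int_t^TZ_s\,e^{-\int_t^s\kappa_v\,dv}\,\bar L_s\,ds\,\Big|\,\mathcal F_t\Big].$$

*There is a salary $L=\ell\bar L$, with $\ell$ a continuous nonnegative martingale on $[0,T)$ given the market, for which the following plan is optimal. The member applies Merton's rule to the total wealth $X+\ell p$ and sells $\ell$ times the portfolio that hedges $p$. Until $\ell$ reaches zero, $d\langle\ell\rangle_t=\ell_t^2V_t\,dt$, where along the optimal plan*

$$V_t=\frac{2\kappa_t}{1+\gamma}\Big(1+\frac{X_t}{\ell_tp_t}\Big).\tag{7}$$

The last consequence concerns consumption. Let $m_t=\hat C_t/M_t$ be Merton's propensity to consume.

**Corollary 3.3.** *Let $w=1$. Condition* (C) *holds if and only if $\bar C$ has a right-continuous version such that $e^{\delta t}Z_t\bar C_t^{\gamma}$ is nondecreasing and*

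$$m_t\bar X_t\le(Z_{t-}/Z_t)^{1/\gamma}\,\bar C_{t-},\qquad0<t\le T.\tag{8}$$

*In particular, at a jump of $N^j$ after which $\bar X_t>0$,*

$$\Big(\frac{\bar C_{t-}}{\bar C_t}\Big)^{\gamma}\le\Lambda^j_t\le\Big(\frac{\bar C_{t-}}{m_t\bar X_t}\Big)^{\gamma}.$$

The monotonicity is the continuous-time form of the inequality in [5], and (8) is the additional restriction. The first does not imply the second: take a deterministic increasing $c$ that meets the budget and has $c_0<X_0$. The number $\Lambda^j$ is the ratio of the risk-neutral to the actual jump intensity. So nonnegativity of income caps the crash premium that individual risk can explain.

## 4 Conclusion

For power utility in a complete asset market, condition (C) describes the closure of all average behaviour that nonnegative salaries can produce. Every plan satisfying it with a margin is produced exactly by the explicit salary (5)–(6). Salary volatility, which drops out of the quadratic rule of [15], can therefore move the portfolio in any direction, within a sharp pathwise limit.

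Three questions remain. The necessity proof needs a complete asset market, so it does not cover the unhedgeable stock jumps and inflation of [15]. The variance (7) need not be bounded, and the effect of imposing a bound is not determined here. Finally, plans that satisfy (C) without the margin (4) are obtained only as limits.

## Appendix

Put $\mu(dt)=Z_t\hat C_t\,\nu(dt)$ and $\beta=ZM$. Then $\mathbb E\,\mu([0,T])=1$, and $G^M_t=\beta_t+\mu([0,t))-1$ is an $\mathbb F$-martingale. For a plan write $a=C/\hat C$ and $\xi=X/M$. Equation (1) becomes

$$\beta_t\xi_t=X_0+\int_0^tZ_sL_s\,ds-\int_{[0,t)}a\,d\mu+G_t,\qquad\xi_T=a_T.\tag{9}$$

Since $G$ is a supermartingale, $\mathbb E\int a\,d\mu\le X_0+h_0$. Up to an additive constant, the objective (2) equals $y\,\mathbb E\int U(a)\,d\mu$.

Suppose that $Y$ is a continuous process plus a market integral with jump integrands $\phi^j$. We write $Y^j=Y_-+\phi^j$ for the value that $Y$ would take if $N^j$ jumped. Put $\xi^j=(\beta\xi)^j/\beta^j$, and define $x^j$ likewise. The denominators are positive $dt\otimes\mathbb P$-a.e., because $\beta>0$.

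### The proof of Theorem 3.1(a)

Fix an optimal plan. The following lemma shows that wealth above a level $b$ can be released by cutting only consumption above $b$.

**Lemma A.** *Let $b>0$, and let $\sigma\le T$ be a stopping time. Let $A$ be bounded and $\mathcal G_\sigma$-measurable, with $0\le A\le\beta_\sigma(\xi_\sigma-b)^+$. Then there are a progressive process $0\le\rho\le(a-b)^+$ and a market integral $G'$ such that*

$$H_t=A\mathbf 1_{\{t\ge\sigma\}}-\int_{[0,t)}\rho\,d\mu+G'_t$$

*satisfies $0\le H\le\beta(\xi-b)^+$ and $H_T=\beta_T\rho_T$. Moreover, $\mathbb E\int\rho\,d\mu\le\mathbb EA$.*

*Proof.* Set all processes to zero before $\sigma$ and on $\{A=0\}$. Otherwise start $R$ at $R_\sigma=A$, with

$$dR=-(a-b)^+d\mu+d(G-bG^M),$$

where the atom of $\mu$ at $T$ is omitted. By (9) and $L\ge0$, we have $R\le\beta(\xi-b)$.

Stop $R$ at the first time $\sigma'$ at which $R\le0$. On $(\sigma,\sigma']$,

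$$dR^+=dR+\sum_j(R^j)^-\,dN^j.$$

Put $\alpha=\sum_j\lambda_j(R^j)^-$ and $\Gamma_t=\exp(-\int_\sigma^{t\wedge\sigma'}\alpha_s/R_s\,ds)\in[0,1]$. The process $\Gamma$ is continuous, because $R$ is positive and right-continuous before $\sigma'$.

Let $H=\Gamma R^+$. The decrease of $\Gamma$ cancels the compensator $\alpha\,dt$. Hence on $(\sigma,\sigma']$, $dH$ equals $-\Gamma(a-b)^+d\mu$ plus the increment of a market integral. Take $\rho=\Gamma(a-b)^+$ on $(\sigma,\sigma'\wedge T)$, $\rho_T=H_T/\beta_T$, and $\rho=0$ elsewhere. Finally, $G'\ge-A$ is a supermartingale, which gives the last claim. □

**Step 1: buying a market claim.** Fix $b>0$ and $t_0<T$. Let $\vartheta\ge0$ be bounded, $\mathbb F$-progressive and zero on $[0,t_0]$. Put $\Pi_t=\mathbb E[\int_{[t,T]}\vartheta\,d\nu\mid\mathcal F_t]$. This is the deflated price of the consumption stream $\vartheta/Z$.

Let the member buy $F_t$ units of this stream by time $t$, in one of three ways. In each case $f\ge0$ is bounded and nothing is bought after $t_0$.

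1. *From the balance.* Take $F=f\mathbf 1_{[s,T]}$, where $s\le t_0$, $f$ is $\mathcal G_s$-measurable, and $f\Pi_s\le\beta_s(\xi_s-b)^+$. Apply Lemma A with $\sigma=s$ and $A=f\Pi_s$.

2. *By selling jump insurance.* Let $T_1<T_2<\cdots$ be the jump times of $N^j$, and let $T_0=0$. Take $F=\int f\,ds$, where $f$ is predictable, vanishes outside $(T_{n-1},T_n]$, and satisfies $f\Pi_-\le\lambda_j\beta^j(\xi^j-b)^+$. Apply Lemma A with $\sigma=T_n\wedge T$ and $A=f_\sigma\Pi_{\sigma-}/\lambda_j$. Then $\int_0^t\Pi\,dF-A\mathbf 1_{\{t\ge\sigma\}}$ is a bounded market integral.

3. *From consumption, if $w=1$.* Take $F=\int f\,ds$, where $f$ is progressive and $f\Pi\le Z\hat C(a-b)^+$. Put $\rho\,d\mu=\Pi\,dF$ and $H=0$.

Define $\zeta$ by $\zeta\,d\mu=F_T\,\vartheta\,d\nu$. In all three cases,

$$\mathbb E\int\rho\,d\mu\le\mathbb E\int\Pi\,dF=\mathbb E\int\zeta\,d\mu.$$

For $0<\varepsilon\le1$, the consumption $a+\varepsilon(\zeta-\rho)$ is financed by the deflated balance $\beta\xi+\varepsilon(F\Pi-H)$. This balance is at least $\min(\beta\xi,0)$, so it defines a plan. Since $\rho\le(a-b)^+$, concavity gives

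$$U(a+\varepsilon(\zeta-\rho))\ge U(a+\varepsilon\zeta)-\varepsilon U'(b)\rho.$$

Optimality and monotone convergence yield $\mathbb E\int U'(a)\zeta\,d\mu\le U'(b)\,\mathbb E\int\zeta\,d\mu$. The function $U'$ is convex, so $U'(a)\ge U'(b)+U''(b)(a-b)$. Since $U''(b)<0$, we obtain

$$\mathbb E\Big[F_T\int a\vartheta\,d\nu\Big]\ge b\,\mathbb E\Big[F_T\int\vartheta\,d\nu\Big].\tag{10}$$

**Step 2: averaging.** Let $z$ denote $\xi$, $\xi^j$ or $a$, in the three cases respectively. Inequality (10) is countably additive and positively homogeneous in $f$. It therefore holds for every bounded $f\ge0$ of the required measurability that is supported on $\{z>b\}$ and on times up to $t_0$.

Apply this on the sets $\{i\eta<z\le(i+1)\eta\}$ with $b=i\eta$. Sum over $i\ge1$ and let $\eta\downarrow0$. This gives

$$\mathbb E\Big[F_T\int a\vartheta\,d\nu\Big]\ge\mathbb E\Big[\int z^+dF\int\vartheta\,d\nu\Big],\tag{11}$$

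now with no restriction involving $b$ or $n$. By monotone convergence, $\vartheta$ may be unbounded.

In case 1, take $t_0=s$ and $\vartheta\,d\nu=d\mu$ on $(s,T]$. Then $\beta_s\xi_s^+\le\mathbb E[\int a\,d\mu\mid\mathcal G_s]$. So $G$ lies between two martingales and is itself a martingale. Conditioning (9) on $\mathcal F_T$ shows that the cohort average is an aggregate plan, with $\bar G_t=\mathbb E[G_T\mid\mathcal F_t]$.

For bounded $\mathbb F$-predictable $f$, optional sampling gives

$$\lambda_j\,\mathbb E\int_{T_{n-1}\wedge T}^{T_n\wedge T}f\,(G^j-\bar G^j)\,ds=\mathbb E\big[f_{T_n}(G-\bar G)_{T_n};\,T_n\le T\big]=0.$$

Hence $x^j_s=\mathbb E[\xi^j_s\mid\mathcal F_T]$ almost everywhere.

Write $\bar a=\bar C/\hat C$. Use (11) with deterministic $f$, arbitrary $\vartheta$ and rational $t_0$. Almost surely, for $ds\otimes\nu(dt)$-almost all $s<t$,

$$\max\big(x_s,\,x^1_s,\dots,x^k_s,\,w\bar a_s\big)\le\bar a_t.\tag{12}$$

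**Step 3: (12) implies (C).** Define the left-continuous nondecreasing process

$$c^*_t=\operatorname*{ess\,sup}_{s<t}\ \max(x_s,x^1_s,\dots,x^k_s).$$

At continuity times of $x$ we have $x_t\le c^*_t$. By Lebesgue's density theorem, the predictable set $\{x^j>c^*\}$ has zero Lebesgue measure. So $N^j$ does not jump on this set, and $x_t\le c^*_t$ also holds at jump times.

If $w=0$, then (12) gives $c^*_T\le x_T$. We take $c$ to be the right-continuous version of $c^*$.

If $w=1$, then (12) shows that $\bar a$ has a nondecreasing right-continuous version $c$, and that $c^*_t\le c_{t-}$. In both cases (C) holds. □

### The proof of Theorem 3.1(b)

**Step 1: the diffusion.** In this step we condition on $\mathcal F_T$. Then $q(u)=u-x_{t(u)}$ is deterministic. Since $u\ge c_{t(u)-}$, the margin (4) bounds $q$ away from zero on $[c_0,c_t]$ for every $t<T$.

On these intervals, the coefficients of (5) are locally Lipschitz in the open quadrant and have linear growth. By Itô's formula, the drift of $g^{-\gamma}$ is

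$$-\gamma g^{-\gamma-1}\ell+\tfrac12\gamma(\gamma+1)g^{-\gamma-2}\chi\ell g=0.$$

So $g^{-\gamma}$ is a positive local martingale and has bounded paths. In particular $\inf g>0$. Thus (5) has a strong solution, frozen when $\ell=0$, with finite second moments on each of these intervals. The process $\ell$ is a martingale with mean $1$, and $g$ is a submartingale with $\mathbb Eg(u)=u$.

Write $g=c_0+\int\ell\,du+K$, and let $g^*$ be the running maximum of $g$. Then $\langle K\rangle\le\chi g^*\int\ell\,du$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give

$$\mathbb Eg^*\le c_T+\mathrm{const}\cdot\sqrt{c_T\,\mathbb Eg^*}.$$

So $g^*$ is integrable up to $c_T$. Hence $g$ extends to $c_T$, almost surely and in $L^1$, with a positive value.

**Step 2: the plan.** Let $\mathbb G$ be the usual augmentation of $\mathcal F_t\vee\sigma(B_{u\wedge c_t}:u\ge0)$. By Step 1, $L=\ell\bar L$ defines a salary model. Put

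$$\xi_t=g_t-\ell_t(c_t-x_t),\qquad t<T.$$

Given $\mathcal F_T$, the means of $g_t$ and $\xi_t$ are $c_t$ and $x_t$. So (6) has the required cohort average.

From (5), $d(g-u\ell)=-x_{t(u)}\,d\ell$. Therefore

$$\xi_t=\ell_tx_t-\int_{c_0}^{c_t}x_{t(u)}\,d\ell(u)=X_0+\int_0^t\ell_{s-}\,dx_s.$$

To verify the second equality, take a partition $(t_i)$ of $[0,t]$ and write

$$\ell_tx_t-X_0=\sum_i\ell_{t_i}(x_{t_{i+1}}-x_{t_i})+\sum_ix_{t_{i+1}}(\ell_{t_{i+1}}-\ell_{t_i}).$$

As the mesh tends to zero, the first sum converges to the Itô integral. Given $\mathcal F_T$, the second converges to $\int x_{t(u)}\,d\ell(u)$, by right-continuity of $x$ and dominated convergence.

The product rule now gives $d(\beta\xi)=(\xi-\ell x)_-\,d\beta+\ell_-\,d(\beta x)$. So (9) holds on $[0,T)$ with $a=g$ and

$$dG=(g-\ell c)_-\,dG^M+\ell_-\,d\bar G.\tag{13}$$

By Step 1 and (3),

$$0\le\beta_tg_t\le\mathbb E\Big[\int g\,d\mu\,\Big|\,\mathcal G_t\Big],\qquad0\le\ell_t\beta_t(c_t-x_t)\le\mathbb E\Big[\int_t^TZ_sL_s\,ds\,\Big|\,\mathcal G_t\Big].$$

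The last bound tends to zero as $t\uparrow T$, so $\xi_t\to g_T$. These bounds also show that $G$ extends to a martingale on $[0,T]$. It has finite quadratic variation and finitely many jumps, so it is a market integral up to $T$. Thus (6) is a plan. Its utility is finite, because $|U(g)|\le\mathrm{const}\cdot(1+g+g^{-\gamma})$.

**Step 3: bounded changes of measure.** Fix $0<\varepsilon<c_0$ and an integer $n$. In the clock $u$, put

$$\sigma=\inf\{u:g(u)\le\varepsilon\},\qquad\tau=\inf\{u\ge\sigma:\ell(u)\ge n\text{ or }u\ge n\},$$

with $\inf\emptyset=\infty$. Writing $\mathcal E$ for the stochastic exponential, define

$$D(u)=\Big(\frac{g(u\wedge\sigma)}{c_0}\Big)^{-\gamma}\,\mathcal E\Big(-n\int\mathbf 1_{(\sigma,\tau]}\,dK\Big)(u).$$

On $[\sigma,\tau]$ we have $K(u)-K(\sigma)\ge-\varepsilon-n^2$. So $D$ is bounded by a constant and is a martingale given $\mathcal F_T$. Define $d\mathbb P_n=D(c_T)\,d\mathbb P$.

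The variable $D(c_t)$ is $\mathcal G_t$-measurable and equals $\mathbb E[D(c_T)\mid\mathcal F_T\vee\mathcal G_t]$. Hence, under $\mathbb P_n$, the market increments after $t$ keep their law and remain independent of $\mathcal G_t$. Market integrals are therefore $\mathbb P_n$-local martingales.

Let $\tilde a$ be the normalized consumption of any plan, and let $\tilde G$ be its gains. Since the density is bounded, the stopped values of a $\mathbb P$-martingale are uniformly integrable under $\mathbb P_n$. It follows that $\mathbb E_nG_T=0$ and, by Fatou's lemma, $\mathbb E_n\tilde G_T\le0$. By (9),

$$\mathbb E_n\int\tilde a\,d\mu\le\mathbb E_n\int g\,d\mu.$$

Since $\tilde a\ge0$, this implies

$$\mathbb E\int\mathbf 1_{\{c_t<\sigma\}}\Big(\frac{g_t}{c_0}\Big)^{-\gamma}(\tilde a_t-g_t)\,\mu(dt)\le\mathbb E_n\int\mathbf 1_{\{\sigma\le c_t\}}\,g_t\,\mu(dt).\tag{14}$$

**Step 4: the right side of (14) is small.** Condition again on $\mathcal F_T$. By Girsanov's theorem, the change of measure adds nonpositive drifts to $g$ and $\ell$. So $\ell$ is a $\mathbb P_n$-supermartingale and $\mathbb E_ng(u)\le u$. For $u<c_T$, Gronwall's inequality bounds $\mathbb E_n[(\ell^2+g^2)(u\wedge\tau)]$ by a number $Q(u)$ that does not depend on $n$.

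On $(\sigma,\tau]$ the drift of $g$ is $\ell(1-n\chi g)$. Since $\chi<2$, the drift of $g^2$ there is at most

$$\ell\,(4g-2n\chi g^2)\le\frac{2\ell}{n\chi}.$$

Hence $\mathbb E_n[g(u\wedge\tau)^2;\sigma\le u]\le\varepsilon^2+2c_T/(n\chi)$.

After $\tau$ the drift of $g$ is $\ell$. If $n>c_T$, then $\ell(\tau)\ge n$ on $\{\tau\le u\}$, so $\mathbb E_n[\ell(\tau);\tau\le u]\le Q(u)/n$. Together these estimates give

$$\mathbb E_n[g(u);\sigma\le u]\le\sqrt{\varepsilon^2+\frac{2c_T}{n\chi}}+\frac{c_TQ(u)}{n},\qquad u<c_T.$$

At the endpoint, for any $u<c_T$,

$$\mathbb E_n[g(c_T);\sigma\le c_T]\le\mathbb E_n[g(u);\sigma\le u]+\varepsilon+c_T-u.$$

Therefore, for every $t$,

$$\limsup_{n\to\infty}\ \mathbb E_n\big[g_t\mathbf 1_{\{\sigma\le c_t\}}\mid\mathcal F_T\big]\le2\varepsilon.$$

These conditional expectations are dominated by $c_t$. Also $\mathbb E\int c\,d\mu<\infty$, and $\mathbb P_n=\mathbb P$ on $\mathcal F_T$. By the reverse Fatou lemma, the right side of (14) has upper limit at most $2\varepsilon$.

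**Step 5: optimality.** The left side of (14) does not depend on $n$. By concavity of $U$,

$$\mathbb E\int\mathbf 1_{\{c_t<\sigma\}}\big(U(\tilde a_t)-U(g_t)\big)\,\mu(dt)\le2\varepsilon\,c_0^{-\gamma}.$$

We may assume that the competing plan has finite utility. Since $\inf g>0$, the indicator tends to one as $\varepsilon\downarrow0$. Dominated convergence gives $\mathbb E\int U(\tilde a)\,d\mu\le\mathbb E\int U(g)\,d\mu$. □

### The proof of Theorem 3.1(c)

Take an aggregate plan satisfying (C), and mix it with the full insurance plan, with weights $1-\varepsilon$ and $\varepsilon$. The mixture satisfies (C) with $c_--x\ge\varepsilon h/M$. The process $Zh$ is a strictly positive supermartingale before $T$, so (4) holds. By (b), the mixture is the cohort average of an optimal plan. It converges to the given plan as $\varepsilon\downarrow0$.

Conversely, let cohort averages of optimal plans converge to an aggregate plan. By (9), their terminal gains converge in $L^1$. Optional sampling at fixed times and at the jump times shows that the processes $x$ and $x^j$ converge in $dt\otimes\mathbb P$-measure. So (12) passes to the limit along a subsequence, and Step 3 of part (a) gives (C). □

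### The proofs of the corollaries

*Corollary 3.1.* (i) Under (C), $x_t\le c_T=x_T$. For the converse, take $c_t=\max_{s\le t}x_s$, which is continuous.

(ii) Put $v=(\bar X+h)/M$. Since $v_0>x_0$ and $v_T=x_T$, we have $0<\tau\le T$ and $v_\tau=\max_{s\le\tau}x_s$. After $\tau$, replace the balance by $v_\tau M-h$. The result is an aggregate plan. Its normalized balance never exceeds $v_\tau$ and ends at $v_\tau$, so (i) applies. The last assertion follows from (3).

(iii) With Merton's weight, $x_t=X_0+\int_0^t\bar L_s/M_s\,ds$ is increasing, so (C) holds.

Conversely, assume (C), and let $R$ be the value of one unit invested with the given weight. The weight cannot vanish almost everywhere on an interval $[0,s]$. If it did, (3) would bound the unbounded variable $X_0M_s$ by the constant $\bar X_s+h_s$. So $\bar X_s\ge X_0R_s$ is unbounded for every $s>0$.

Write $\bar X_T=\bar X_sR_T/R_s+I_s$, where $I_s$ is the terminal value of the contributions made after $s$. The triple $(R_T/R_s,\,M_T/M_s,\,I_s)$ is independent of $\bar X_s$. By (i), $\bar X_T\ge\bar X_sM_T/M_s$, which forces $R_T/R_s\ge M_T/M_s$ almost surely. The ratio of these two variables is lognormal, so it must be constant. Hence the two weights agree almost everywhere on $[s,T]$, for every $s>0$. □

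*Corollary 3.2.* Put $c_t=X_0+p_0+\int_0^t\kappa_sp_s/M_s\,ds$ and $\bar X=cM-p$. We have

$$d(Zp)=Z(\kappa p-\bar L)\,dt+dG^p$$

for an $\mathbb F$-martingale $G^p$. So (9) holds with $\bar a=c$ and $d\bar G=c\,dG^M-dG^p$. The process $\bar G$ is a martingale, because

$$\mathbb E\int c\,d\mu=c_0+\mathbb E\int_0^T\kappa_tZ_tp_t\,dt<\infty.$$

Moreover $c-x=p/M\ge e^{-T\sup\kappa}\,h/M$, so (C) and (4) hold.

Theorem 3.1(b) gives $X+\ell p=gM$ and $C=g\hat C$. Equation (13) gives $dG=g\,dG^M-\ell\,dG^p$. This is the stated strategy. Finally,

$$d\langle\ell\rangle_t=\frac{\chi\ell_tg_t}{(p_t/M_t)^2}\,dc_t=\chi\kappa_t\,\ell_t\,\frac{X_t+\ell_tp_t}{p_t}\,dt,$$

which is (7). □

*Corollary 3.3.* Substitute $c=\bar C/\hat C$ and $\hat C_t=(ye^{\delta t}Z_t)^{-1/\gamma}$ into (C). At a jump of $N^j$, use $Z_t/Z_{t-}=\Lambda^j_t$. □
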